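# The Price of Blindness in Fair Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A fair regressor is often forbidden to use the protected attribute when it predicts. Statistical parity is known to force an error at least as large as a Wasserstein distance between group distributions, but the predictors that attain this bound apply a different rule to each group. We determine how closely a single attribute-blind rule can approach it. For $k$ groups, any $\ell_p$ error and targets in any Polish metric space, a blind predictor satisfies exact parity and meets the bound on all groups at once, up to an additive $O(\sqrt{k}\,\sigma)$. Here $\sigma$ is the largest fluctuation of a real-valued 1-Lipschitz statistic of the target within the group. The bound does not otherwise depend on the dimension, the group sizes or the way the input encodes the attribute. Both factors are necessary. As a consequence, one blind representation gives exact statistical parity to every downstream regressor, together with exact accuracy parity whenever the target has the same mean and variance in all groups. The proof rests on a new centerpoint theorem for metric probability spaces.

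## 1 Introduction

Rules against discrimination make two demands that pull in different directions. Outcomes should have the same distribution in every protected group, and the decision maker should not consult group membership. The second demand does not imply the first, since other features act as proxies. It also rules out the standard way of meeting the first, which is to correct each group separately.

Zhao (2021) asked what error a fair regressor must incur when it cannot use the protected attribute. That paper proves that the $\ell_p$ errors on two groups add up to at least the Wasserstein distance between their target distributions. The proof never uses blindness, and the bound is attained by predictors that see the attribute. It therefore leaves open what blindness itself costs. For a scalar target, two groups and squared loss, Divol and Gaucher (2024) characterized the optimal blind regressor by another transport problem.

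The cost of blindness matters most when the output has many coordinates, as in multi-output regression and fair representation learning. The attribute can then be encoded nonlinearly in all coordinates at once. The obvious way to guarantee exact parity is to discard the input, at a cost that grows with the dimension. We show that a much smaller loss always suffices. Informally:

> *Any fair correction of a predictor that is made with the protected attribute can be made without it, with exact parity and the same output distribution. The extra error on each group is of the order of the error of deleting $k$ scalar features, where $k$ is the number of groups. This order cannot be improved.*

The accuracy guarantee covers every subpopulation, however small, including those not declared as protected. Any $m$ moment conditions on unobserved variables can be enforced at a cost of order $\sqrt m$. We use this to obtain statistical parity and accuracy parity from one representation, which is a second goal of Zhao (2021).

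The main step is geometric. For every map from a finite metric probability space to $\mathbb R^m$, some point lies in the convex hull of the image of most balls of radius $O(\sqrt m\,\sigma)$. No continuity, curvature or tail assumption is needed.

## 2 Preliminaries

**Notation.** Let $\mu$ be the joint distribution of an input $X$ in a standard Borel space $\mathcal X$, an attribute $A\in\{1,\dots,k\}$ with $k\ge2$, and a target $Y$ in a complete separable metric space $(\mathcal Y,d)$. We assume $\alpha_a:=\Pr(A=a)>0$ and write $\mu_a$ for $\mu$ conditioned on $A=a$. A *subpopulation* is any probability measure $\mu'\ll\mu$. The law of $f(X)$ under $\mu'$ is $f_\sharp\mu'$.

We fix $1\le p<\infty$, and $\mathcal P_p$ denotes the distributions on $\mathcal Y$ with finite $p$-th moment. The Euclidean norm is $|\cdot|$. The letter $C$ denotes absolute constants, which may differ between statements.

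**Fairness Definition.** Predictors may be randomized. A predictor $\widehat Y$ is *blind* if it is generated from $X$ by a Markov kernel, and *aware* if the kernel may also depend on $A$. It satisfies *statistical parity*, or is *fair*, if $\widehat Y$ is independent of $A$. A map between metric spaces is *$\rho$-individually fair* if it is $\rho$-Lipschitz (Dwork et al., 2012).

**Fair Regression and the Wasserstein Distance.** The error on $\mu'$ is
$$\varepsilon_{p,\mu'}(\widehat Y):=\big(\mathbb E_{\mu'}\,d(Y,\widehat Y)^p\big)^{1/p}.$$
The distance $W_p(\lambda,\nu)$ is the minimum of $\|d(T,Z)\|_p$ over couplings of $T\sim\lambda$ and $Z\sim\nu$. Let $\lambda_a$ be the law of $Y$ in group $a$. A fair predictor with output distribution $\nu$ couples each $\lambda_a$ with $\nu$, so
$$\varepsilon_{p,\mu_a}(\widehat Y)\ge W_p(\lambda_a,\nu)\qquad\text{for every }a.\tag{1}$$
For two groups, summing (1) and applying the triangle inequality gives Theorem 3.1 of Zhao (2021).

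**Spread.** Our bounds use the following standard measure of concentration.

**Definition 2.1.** The *$p$-spread* of $\lambda\in\mathcal P_p$ is
$$\sigma_p(\lambda):=\sup\big\{\|u-\mathbb E_\lambda u\|_{L^p(\lambda)}\ :\ u:\mathcal Y\to\mathbb R\text{ is 1-Lipschitz}\big\}.$$

The quantity $\sigma_2^2$ is the spread constant of Alon, Boppana and Spencer (1998). It is at most the Poincaré constant. For a Gaussian it equals the largest eigenvalue of the covariance, so $\sigma_2(\mathcal N(0,I_N))=1$ in every dimension $N$.

We have $\sigma_1\le\sigma_p$ and $|\sigma_p(\lambda)-\sigma_p(\lambda')|\le2W_p(\lambda,\lambda')$. A $\rho$-individually fair map multiplies the spread by at most $\rho$. Real Lipschitz functions extend from subsets, so the spread can be computed on the support of $\lambda$.

## 3 Main Results

When $Y$ is a function of $X$, an aware predictor attains all the bounds in (1) by using an optimal coupling within each group. This section answers the following question:

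> *How far above the Wasserstein bound must the errors lie when one rule has to serve all groups?*

We begin with an example, then give the upper bound and show that it is sharp. Extensions and the underlying geometric theorem follow. All proofs are in Appendix A.

**A Simple Example.** Blindness can be costly even when the groups are nearly identical.

**Example 3.1.** Let $A$ be uniform and $Y=X\in\mathbb R^N$ with $N\ge k$. In group $a$, let $X\sim\mathcal N(te_a,I_N)$, where $0<t\le1/8$. The aware predictor $X-te_A$ is fair and has error $t$. A blind predictor can set the first $k$ coordinates to zero, with $\ell_2$ error $\sqrt{k+t^2}$. Theorem 3.2 shows that this is optimal up to a constant factor, however small $t$ is.

In this example the attribute occupies $k$ coordinates. In general there are no such coordinates to delete. Nevertheless, the example is the worst case up to a constant factor.

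### 3.1 The Cost of Blindness in the Noiseless Setting

**Theorem 3.1.** *Suppose that $Y=f(X)$ and $\lambda_a:=f_\sharp\mu_a\in\mathcal P_p$ for all $a$. For every $\nu\in\mathcal P_p$ there is a blind fair predictor $\widehat Y$ with output distribution $\nu$ such that, for every group $a$,*
$$W_p(\lambda_a,\nu)\ \le\ \varepsilon_{p,\mu_a}(\widehat Y)\ \le\ W_p(\lambda_a,\nu)+C\sqrt k\,\sigma_p(\lambda_a).$$
*If the law of $X$ has no atoms and $\nu$ has finite support, then $\widehat Y$ can be chosen deterministic.*

**Remark.** Take $\nu$ to be the output distribution of any fair aware predictor with finite errors. By (1), a blind predictor matches it on every group up to $C\sqrt k\,\sigma_p(\lambda_a)$. The theorem thus compares the entire sets of achievable group errors, and applies equally to the joint, balanced and worst-group error. Finitely supported measures are dense in $\mathcal P_p$, so for atomless inputs a deterministic predictor loses arbitrarily little more.

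For comparison, ignoring the input and sampling from $\nu$ gives the additive term $\|d(Y,Y')\|_p$, with $Y,Y'$ independent draws from $\lambda_a$. For scalar targets this is already $O(\sigma_p)$. In $\mathbb R^N$ it can be of order $\sqrt N\sigma_p$. Theorem 3.1 replaces the dimension by the number of groups.

**Theorem 3.2.** *Both factors in the additive term are necessary.*

1. *In Example 3.1, every blind fair predictor satisfies $\varepsilon_{p,\mu_a}(\widehat Y)\ge\frac14\sqrt{k-1}$ on every group.*
2. *For every $\lambda\in\mathcal P_p$ and $t>0$ there is a balanced two-group problem with $Y=X\sim\lambda$ in which a fair aware predictor has error at most $t$ on both groups, while every blind fair predictor has $\varepsilon_{p,\mu}(\widehat Y)\ge\sigma_p(\lambda)/3$.*

**Remark.** Proposition 3.1 of Zhao (2021) states informally that aware regressors pay the higher price for fairness. Its proof compares the exact aware price with a lower bound on the blind price. When $Y=f(X)$ the actual prices are in the opposite order, and Theorems 3.1 and 3.2 determine their largest possible gap up to a constant factor.

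### 3.2 Extension to Noisy Targets, General Constraints and Approximate Fairness

Theorem 3.1 is a special case of a result on correcting an arbitrary predictor $f$. In the statement below, $S$ is any vector of statistics of $(X,A,Y)$. It need not be observed at prediction time.

**Theorem 3.3.** *Let $f:\mathcal X\to\mathcal Y$ be measurable, let $S\in\mathbb R^m$ be integrable with $m\ge1$, and let $\nu\in\mathcal P_p$. There is a blind predictor $\widehat Y$ with*
$$\widehat Y\sim\nu,\qquad \mathbb E[S\mid\widehat Y]=\mathbb E[S],$$
*such that for every subpopulation $\mu'$ with $\lambda':=f_\sharp\mu'\in\mathcal P_p$,*
$$\big(\mathbb E_{\mu'}\,d(f(X),\widehat Y)^p\big)^{1/p}\le W_p(\lambda',\nu)+C\sqrt m\,\sigma_1(\lambda')+2\sigma_p(\lambda').\tag{2}$$

For instance, $S$ may list the indicators of $m$ overlapping groups. Parity for each of them then costs order $\sqrt m$, although they may have $2^m$ intersections.

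Taking $f$ to be the Bayes predictor locates the price of blind fairness for noisy targets.

**Corollary 3.1.** *Let $Y\in\mathbb R^N$ be square integrable and $\eta(X)=\mathbb E[Y\mid X]$. Let $\mathsf P$ be the infimum of $\mathbb E|Y-\widehat Y|^2-\mathbb E|Y-\eta(X)|^2$ over blind fair predictors, and let $\mathsf B=\inf_\nu\sum_a\alpha_aW_2^2(\eta_\sharp\mu_a,\nu)$. Then*
$$\sqrt{\mathsf B}\ \le\ \sqrt{\mathsf P}\ \le\ \sqrt{\mathsf B}+C\sqrt k\,\Big(\sum_a\alpha_a\,\sigma_2^2(\eta_\sharp\mu_a)\Big)^{1/2}.$$

If $\eta$ is $\rho$-individually fair and the inputs of each group have Poincaré constant at most $c_P$, the last term is at most $C\rho\sqrt{kc_P}$. This holds for any number of input and output coordinates.

In the noiseless case, the lower bound of Zhao (2021, Proposition 3.2) for approximate fairness is also nearly attained at every tolerance.

**Corollary 3.2.** *In Theorem 3.1 let $k=2$ and $\mathcal Y=\mathbb R^N$. Let $E(\epsilon)$ be the infimum of $\varepsilon_{p,\mu_1}+\varepsilon_{p,\mu_2}$ over blind predictors whose two group output distributions are within $\epsilon\ge0$ in $W_p$. Then*
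$$0\ \le\ E(\epsilon)-\big(W_p(\lambda_1,\lambda_2)-\epsilon\big)_+\ \le\ C\big(\sigma_p(\lambda_1)+\sigma_p(\lambda_2)\big).$$

### 3.3 A Centerpoint Theorem for Metric Spaces

The Lagrange multiplier of $m$ parity constraints is an arbitrary function $v$ from outputs to $\mathbb R^m$. It contributes nothing to the Lagrangian if $\mathbb E[v(\widehat Y)\mid X]$ is constant. By duality, we therefore need one value that can be written as an average of $v$ near each point. The next theorem supplies it. Here $B(x,r)$ is the closed ball.

**Theorem 3.4.** *There is an absolute constant $C_0$ with the following property. Let $\lambda$ be a probability measure with finite support $M$, and let $v:M\to\mathbb R^m$ be any map, $m\ge1$. Then there is $c\in\mathbb R^m$ for which*
$$r_c(x):=\min\{r\ge0:\ c\in\operatorname{conv}v(M\cap B(x,r))\}$$
*is finite on $M$ and satisfies $\mathbb E_\lambda\,r_c\le C_0\sqrt m\,\sigma_1(\lambda)$.*

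Fixing the coordinates of $c$ one at a time, by taking medians, gives the bound $Cm\sigma_1$. To reach $\sqrt m$ we fix a constant fraction of the coordinates at total cost $O(\sqrt m\,\sigma_1)$.

The idea is to replace the convex hulls by cones. If no subspace of proportionally smaller dimension meets many of the cones, then most of them are thin, and a linear change of variables spreads them over all directions. The cones at two independent points then have different support functions at many radii. But the radius at which a support function crosses a given level is a 1-Lipschitz function of the point. The spread therefore limits the range of radii over which such differences can persist.

### 3.4 Fair Representations and Accuracy Parity

We now apply Theorem 3.3 to the input itself.

**Corollary 3.3.** *Let $X\in\mathbb R^N$ and $Y\in\mathbb R$ be square integrable, and let $\lambda$ be the law of $X$. There is a blind representation $Z\in\mathbb R^N$ with the following properties.*

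1. *$Z$ has law $\lambda$ and is independent of $A$.*
2. *$\mathbb E|X-Z|^2\le Ck\,\sigma_2^2(\lambda)$.*
3. *For every $h\in L^2(\lambda)$, the following quantity does not depend on $a$:*
$$\varepsilon_{2,\mu_a}^2(h(Z))-\operatorname{Var}_{\mu_a}(Y)-(\mathbb E_{\mu_a}Y-\mathbb E_\lambda h)^2.$$

**Remark.** By (1) in the corollary, an existing model can be run on $Z$ without retraining. It becomes exactly fair and keeps its output distribution.

Suppose any number of tasks have a joint Bayes predictor $\eta$ that is $\rho$-individually fair. By the second property, the excess squared errors of $\eta(Z)$ sum over all tasks to at most $Ck\rho^2\sigma_2^2(\lambda)$.

By the third property, if $Y$ has the same mean and variance in all groups, then every regressor on $Z$ has equal squared error on all groups. Constant regressors show that this condition is necessary for that conclusion. For two groups with different means, exactly one choice of intercept equalizes the errors of a given regressor.

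## 4 Related Work

**Fair Regression.** Agarwal et al. (2019) gave a reduction-based algorithm for regression under statistical parity. Chzhen et al. (2020) and Le Gouic et al. (2020) identified the aware optimum for squared loss with a Wasserstein barycenter. In the blind setting, Chzhen and Schreuder (2020) used the Jordan decomposition of the difference of two group distributions to construct a fair predictor with equal group risks. Divol and Gaucher (2024) characterized the optimum for two groups and a scalar target, and Generali Lince et al. (2026) studied relaxed constraints. Taturyan et al. (2024) gave a blind post-processing algorithm. Lipton et al. (2018) drew attention to the cost of blindness in classification.

**Transport and Erasure.** Sending several measures to prescribed targets with one kernel is the simultaneous transport problem of Wang and Zhang (2022). They prove existence and duality results, as well as lower bounds in terms of ordinary transport. Zhou and Mareček (2023) formulate and compute group-blind transport to a common target. Theorem 3.1 bounds the cost of such transport from above by ordinary transport. We know of no earlier dimension-free bound of this kind for general distributions.

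Belrose et al. (2023) equalize group means by an affine correction of rank at most $k-1$. Corollary 3.3 obtains full independence with the same linear dependence on $k$. Chowdhury et al. (2025) study perfect erasure for groups with disjoint finite supports, with utility measured by mutual information.

**Geometry.** For Gaussian measure and continuous $v$, the waist theorem of Gromov (2003) gives the analogue of Theorem 3.4 even without convex hulls. Under sub-Gaussian concentration, a bound of order $\sqrt m$ can be derived from the partition of Yao and Yao (1985) by a union bound over its $2^m$ cells. Under a Poincaré inequality that argument gives only order $m$. Theorem 3.4 obtains $\sqrt m$ from first moments alone.

Our change of variables adapts the isotropic position of Forster (2002) from vectors to cones. We use the statistical dimension and the kinematic bound of Amelunxen et al. (2014), which is closely related to the escape theorem of Gordon (1988). Kabluchko (2026) also compares cones through their projection maps in Gaussian $L^2$ space.

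## 5 Conclusion

The Wasserstein lower bound for fair regression can be met without the protected attribute, up to an additive term of order $\sqrt k$ times the within-group spread. This order is optimal. The result holds with exact parity, for all groups simultaneously, and for any dependence between the input and the attribute.

Our theorems concern population distributions and do not provide a sample-efficient learning algorithm. The absolute constant from the proof is very large, and the correcting kernel need not itself be individually fair. The best constant, and conditions under which such a kernel can be learned efficiently, remain to be determined.

## References

- A. Agarwal, M. Dudík and Z. S. Wu. Fair regression: quantitative definitions and reduction-based algorithms. *ICML*, 2019.
- N. Alon, R. Boppana and J. Spencer. An asymptotic isoperimetric inequality. *Geom. Funct. Anal.* 8, 1998.
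- D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp. Living on the edge: phase transitions in convex programs with random data. *Information and Inference* 3, 2014.
- N. Belrose et al. LEACE: perfect linear concept erasure in closed form. *NeurIPS*, 2023.
- S. B. R. Chowdhury et al. Fundamental limits of perfect concept erasure. *AISTATS*, 2025.
- E. Chzhen, C. Denis, M. Hebiri, L. Oneto and M. Pontil. Fair regression with Wasserstein barycenters. *NeurIPS*, 2020.
- E. Chzhen and N. Schreuder. An example of prediction which complies with demographic parity and equalizes group-wise risks in the context of regression. Preprint, 2020.
- V. Divol and S. Gaucher. Demographic parity in regression and classification within the unawareness framework. arXiv:2409.02471, 2024.
- A. Dvoretzky, A. Wald and J. Wolfowitz. Relations among certain ranges of vector measures. *Pacific J. Math.* 1, 1951.
- C. Dwork, M. Hardt, T. Pitassi, O. Reingold and R. Zemel. Fairness through awareness. *ITCS*, 2012.
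- J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.* 65, 2002.
- M. Generali Lince, V. Divol, R. Flamary, S. Gaucher and P. Loiseau. Geometry of relaxed fair regression: a unified framework for aware and unaware settings. arXiv:2605.28233, 2026.
- Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*, 1988.
- M. Gromov. Isoperimetry of waists and concentration of maps. *Geom. Funct. Anal.* 13, 2003.
- Z. Kabluchko. Central limit theorems for conic intrinsic volumes and Wiener chaos analysis of convex cones. arXiv:2611.39126, 2026.
- T. Le Gouic, J.-M. Loubes and P. Rigollet. Projection to fairness in statistical learning. arXiv:2005.11720, 2020.
- Z. Lipton, J. McAuley and A. Chouldechova. Does mitigating ML's impact disparity require treatment disparity? *NeurIPS*, 2018.
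- G. Taturyan, E. Chzhen and M. Hebiri. Regression under demographic parity constraints via unlabeled post-processing. *NeurIPS*, 2024.
- R. Wang and Z. Zhang. Simultaneous optimal transport. arXiv:2201.03483, 2022.
- A. C. Yao and F. F. Yao. A general approach to $d$-dimensional geometric queries. *STOC*, 1985.
- H. Zhao. Costs and benefits of fair regression. arXiv:2106.08812, 2021.
- Q. Zhou and J. Mareček. Group-blind optimal transport to group parity and its constrained variants. arXiv:2310.11407, 2023.

## A Missing Proofs

Sections A.1 and A.2 prove Theorem 3.4. Section A.3 deduces Theorems 3.3 and 3.1 from it. The lower bounds and the corollaries follow in Sections A.4 and A.5.

### A.1 Two Lemmas on Convex Cones

All cones are closed and convex. Let $g$ be a standard Gaussian vector in $\mathbb R^n$, independent of everything else. For functions of $g$, the symbol $\|\cdot\|_q$ denotes the Gaussian $L^q$ norm.

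Let $\Pi_K$ be the Euclidean projection onto a cone $K$, and put
$$h_K(g):=|\Pi_Kg|=\max_{y\in K,\ |y|\le1}\langle g,y\rangle,\qquad D(K):=\|h_K\|_2^2 .$$
The number $D(K)$ is the statistical dimension of $K$. We use the following standard facts.

- The function $h_K$ is 1-Lipschitz, is nondecreasing in $K$, and satisfies $\nabla(h_K^2/2)=\Pi_K$.
- We have $\langle g-\Pi_Kg,y\rangle\le0$ for $y\in K$, with equality at $y=\Pi_Kg$.
- Almost everywhere, the Jacobian $\nabla\Pi_K$ is symmetric with $0\preceq\nabla\Pi_K\preceq I$.
- A nonzero cone contains a ray, so it has $D(K)\ge1/2$.

We also use the Gaussian Poincaré inequality $\operatorname{Var}\varphi\le\mathbb E|\nabla\varphi|^2$, and the hypercontractive bound $\|P\|_4\le3\|P\|_2$ for polynomials of degree at most two. Finally, we need the following case of Theorem I of Amelunxen et al. (2014), with tolerance $1/2$.

**Theorem A.1.** *If $W$ is a uniformly random $n'$-dimensional subspace of $\mathbb R^n$ and $D(K)+n'\ge n+5\sqrt n$, then $\Pr(K\cap W\ne\{0\})\ge1/2$.*

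For $K\ne\{0\}$ define
$$U_K:=\Pi_K/\sqrt{D(K)},\qquad \Sigma_K:=\mathbb E\big[U_K(g)U_K(g)^\top\big].$$
Then $\|U_K\|_2=1$ and $\operatorname{Tr}\Sigma_K=1$. Set $\Sigma_{\{0\}}=0$. Let $J_K$ be the orthogonal projection of $U_K$, in Gaussian $L^2$, onto the affine maps $\mathbb R^n\to\mathbb R^n$.

**Lemma A.1.** *Let $K,K'$ be nonzero cones.*

*(a) If $K\subseteq K'$ and $D(K')\le\frac{17}{16}D(K)$, then $\|J_K-J_{K'}\|_2\le\frac14$.*

*(b) If $\|h_K-h_{K'}\|_1\le10^{-4}$, then $\|J_K-J_{K'}\|_2\le\frac14$.*

*(c) Let $\mathbf K$ be a random cone with finitely many values. Let $\mathcal E$ be an event on which $\mathbf K\ne\{0\}$ and $\|J_{\mathbf K}-J_K\|_2\le\frac12$. If $\mathbb E[\mathbf 1_{\mathcal E}\Sigma_{\mathbf K}]\preceq\kappa I$, then $\Pr(\mathcal E)\le300\,\kappa\,D(K)$.*

*Proof.* Write $h,D,J$ and $h',D',J'$ for the objects attached to $K$ and $K'$.

(a) Since $\Pi_Kg\in K'$, we have $\langle\Pi_Kg,\Pi_{K'}g\rangle\ge\langle\Pi_Kg,g\rangle=|\Pi_Kg|^2$. Therefore
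$$\|J-J'\|_2^2\le\|U_K-U_{K'}\|_2^2\le2-2\sqrt{D/D'}\le\tfrac1{16}.$$

(b) Put $\xi=h-h'$ and $t=\|\xi\|_2$. By symmetry assume $D\ge D'$.

Let $F(g)=b+Hg$ be affine with $\|F\|_2^2=|b|^2+\|H\|_{\rm HS}^2=1$. The polynomial $P=\langle b,g\rangle+\langle g,Hg\rangle-\operatorname{Tr}H$ has $\|P\|_2\le\sqrt2$, so $\|P\|_4\le3\sqrt2$. The Poincaré inequality applied to $h^2$ gives $\|h\|_4^4\le D^2+4D\le9D^2$, and likewise $\|h'\|_4^4\le9D^2$. Gaussian integration by parts and Hölder's inequality yield
$$\mathbb E\langle\Pi_Kg-\Pi_{K'}g,F(g)\rangle=\tfrac12\mathbb E[\xi\,(h+h')P]\le3\sqrt6\,t\sqrt D .$$
Taking the supremum over $F$ gives $\|\sqrt DJ-\sqrt{D'}J'\|_2\le3\sqrt6\,t\sqrt D$. Since $\sqrt D-\sqrt{D'}\le t$, $\|J'\|_2\le1$ and $D\ge1/2$, it follows that
$$\|J-J'\|_2\le(3\sqrt6+\sqrt2)\,t\le9t .$$

It remains to show $t\le1/36$. The function $\xi$ is 2-Lipschitz, so the Poincaré inequality applied to $\xi^2$ gives $\mathbb E\xi^4\le t^4+16t^2$. Hölder's inequality gives $t^6\le\|\xi\|_1^2\,\mathbb E\xi^4$. Together these imply $\|\xi\|_1\ge t^2/(t+4)$. If $t>1/36$, the right side exceeds $1/5220>10^{-4}$, contrary to the hypothesis.

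(c) Integration by parts gives
$$D=\mathbb E\langle g,\Pi_Kg\rangle=\mathbb E\operatorname{Tr}\nabla\Pi_K\ge\mathbb E\|\nabla\Pi_K\|_{\rm HS}^2 .$$
Let $a_j$ be the squared norm of the degree-$j$ Hermite component of $U_K$. Then $\sum_ja_j=1$ and $\sum_jja_j=\mathbb E\|\nabla U_K\|_{\rm HS}^2\le1$. Hence $\|J\|_2^2=a_0+a_1\ge1/2$. On $\mathcal E$ we therefore have
$$\mathbb E_g\langle J,U_{\mathbf K}\rangle=\mathbb E_g\langle J,J_{\mathbf K}\rangle\ge\|J\|_2^2-\tfrac12\|J\|_2\ge\tfrac17 .$$

Next, $J(g)=b+Hg$ with $|b|\le1$, $H=\mathbb E\nabla U_K\succeq0$ and $\operatorname{Tr}H=\sqrt D$. Diagonalizing $H$ writes $J$ as a nonnegative combination of maps $\psi(g)e$ with $\|\psi\|_2=|e|=1$. The coefficients sum to at most $1+\sqrt D$. For each such map, Cauchy–Schwarz gives
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,\psi(g)\langle e,U_{\mathbf K}(g)\rangle\big]\le\sqrt{\kappa\Pr(\mathcal E)} .$$
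Thus $\Pr(\mathcal E)/7\le(1+\sqrt D)\sqrt{\kappa\Pr(\mathcal E)}$. The claim follows because $(1+\sqrt D)^2\le6D$ for $D\ge1/2$. ∎

The next lemma is the analogue of Forster's position for cones. The projection onto a cone does not transform linearly under a change of variables, so we use a fixed point argument.

**Lemma A.2.** *Let $\mathbf K$ be a random cone in $\mathbb R^n$ with finitely many values. Suppose $\Pr(\mathbf K\cap W\ne\{0\})\le\alpha$ for every subspace $W$ of dimension at most $n/2$. Then there are an invertible matrix $L$ and a family $\mathcal B$ of cones such that*
$$\Pr(\mathbf K\in\mathcal B)\le\alpha,\qquad \mathbb E\big[\mathbf 1\{\mathbf K\notin\mathcal B\}\,\Sigma_{L\mathbf K}\big]\preceq\tfrac5nI .$$

*Proof.* Call a cone *$\theta$-close* to $W$ if it contains a unit vector within distance $\theta$ of $W$. There is $\theta\in(0,1)$ such that, for every $W$ of dimension at most $n/2$, the cone $\mathbf K$ is $\theta$-close to $W$ with probability at most $\alpha$.

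Indeed, suppose there are counterexamples $W_i$ with $\theta_i\to0$. Along a subsequence, the dimension of $W_i$ and the set of $\theta_i$-close values of $\mathbf K$ are constant, and the subspaces and the witnessing unit vectors converge. The limiting subspace contradicts the hypothesis.

Put $\zeta=\theta/\sqrt{2n}$, and let $\mathcal D$ be the compact convex set of symmetric matrices $L$ with $\zeta I\preceq L\preceq I$. Define $\Sigma(L)=\mathbb E\,\Sigma_{L\mathbf K}$.

This map is continuous on $\mathcal D$. To see it, note that $\Pi_{LK}g=Ly$, where $y$ is the unique minimizer of $|Ly-g|$ over $K$, and $|y|\le|g|/\zeta$. By uniqueness and compactness, $y$ is continuous in $L$. Dominated convergence and the bound $D(LK)\ge1/2$ for nonzero $K$ then give continuity of $\Sigma$.

Apply Brouwer's theorem to $L\mapsto\operatorname{Proj}_{\mathcal D}\big(L-\Sigma(L)+\frac2nI\big)$, with the projection taken in the Hilbert–Schmidt norm. A fixed point $L$ minimizes the linear function
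$$L'\mapsto\operatorname{Tr}\big[(\Sigma(L)-\tfrac2nI)L'\big]\qquad\text{over }\mathcal D .$$

Let $P_+$ and $P_-$ be the spectral projections of $\Sigma(L)$ for the eigenvalues strictly above and strictly below $2/n$. Evaluate the trace in an orthonormal eigenbasis of $\Sigma(L)$. Minimality forces $\langle e,Le\rangle=\zeta$ for basis vectors $e$ in the range of $P_+$, and $\langle e,Le\rangle=1$ for those in the range of $P_-$. Since $\zeta I\preceq L\preceq I$, these are eigenvectors of $L$. Hence
$$P_+L=\zeta P_+,\qquad P_-L=P_- .$$

The subspace $W=\ker P_-$ has dimension at most $n/2$, because $\operatorname{Tr}\Sigma(L)\le1$. Let $\mathcal B$ consist of the cones that are $\theta$-close to $W$, so that $\Pr(\mathbf K\in\mathcal B)\le\alpha$. For $K\notin\mathcal B$ and $y\in K$,
$$|P_+Ly|\le\zeta|y|,\qquad |Ly|\ge|P_-y|\ge\theta|y| .$$
Thus $|P_+z|^2\le|z|^2/(2n)$ for every $z\in LK$, and in particular for $z=U_{LK}(g)$.

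For a unit vector $e$ we have $\langle e,z\rangle^2\le2\langle(I-P_+)e,z\rangle^2+2|P_+z|^2$. Taking expectations gives
$$\mathbb E\big[\mathbf 1\{\mathbf K\notin\mathcal B\}\,\langle e,\Sigma_{L\mathbf K}e\rangle\big]\le2\cdot\tfrac2n+2\cdot\tfrac1{2n}=\tfrac5n .\qquad∎$$

### A.2 Proof of Theorem 3.4

Write $\sigma=\sigma_1(\lambda)$. The case $|M|=1$ is trivial, so assume $\sigma>0$. Let $T,T'$ be independent with law $\lambda$. For every 1-Lipschitz $u:M\to\mathbb R$, the definition of $\sigma$ gives
$$\mathbb E|u(T)-u(T')|\le2\sigma,\qquad\quad \Pr(u(T)\le s)\ge\alpha>0\ \Longrightarrow\ \mathbb Eu\le s+\sigma/\alpha.\tag{3}$$

For $x\in M$ and $r\ge0$, let $K_x(r)\subseteq\mathbb R^{m+1}$ be the cone generated by the vectors $(1,v(y))$ with $y\in M\cap B(x,r)$. Its nonzero elements have positive first coordinate. Only finitely many cones occur, they are nondecreasing and right-continuous in $r$, and
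$$K_x(r)\subseteq K_y(r+d(x,y)).\tag{4}$$
For a subspace $V\subseteq\mathbb R^{m+1}$ put
$$\rho_V(x):=\min\{r\ge0:\ K_x(r)\cap V\ne\{0\}\}.$$
By (4), $\rho_V$ is either identically infinite or finite and 1-Lipschitz.

**Lemma A.3.** *Let $n_0=10^{13}$. If $\rho_V$ is finite and $n=\dim V\ge2$, there is a subspace $V'\subset V$ with*
$$\dim V'\le(1-1/n_0)\,n,\qquad \mathbb E\rho_{V'}\le\mathbb E\rho_V+(10^5+20)\,\sigma\sqrt n .$$

*Proof.* Put $r_0=\mathbb E\rho_V$.

**Case $n\le n_0$.** The set $G=\{\rho_V\le r_0+2\sigma\}$ has measure at least $1/2$. For $x\in G$ choose a nonzero $e_x\in K_x(r_0+2\sigma)\cap V$. For a unit vector $w\in V$ let
$$G_\pm(w)=\{x\in G:\ \pm\langle w,e_x\rangle\ge0\}.$$
The two sets $\{w:\lambda(G_\pm(w))\ge1/4\}$ are closed, are negatives of each other, and cover the connected unit sphere of $V$. They therefore share a point $w$. Fix it and let $V'=V\cap w^\perp$.

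Given $x\in M$, let $y_\pm$ be nearest points to $x$ in $G_\pm$. Some convex combination of $e_{y_+}$ and $e_{y_-}$ lies in $V'$. It is nonzero because its first coordinate is positive. By (4),
$$\rho_{V'}(x)\le r_0+2\sigma+d(x,G_+)+d(x,G_-).$$
By (3), each distance has mean at most $4\sigma$. Hence $\mathbb E\rho_{V'}\le r_0+10\sigma$, and $\dim V'=n-1\le(1-1/n_0)n$.

**Case $n>n_0$.** Replace each cone by its intersection with $V$, and identify $V$ with $\mathbb R^n$. Set
$$\epsilon=10^{-5},\qquad n'=\lfloor(1-\epsilon/2)n\rfloor,\qquad \ell=10^5\sigma\sqrt n .$$
Let $R$ be uniform on $[r_0,r_0+\ell]$ and independent of $(T,T')$. The cones $\mathbf K=K_T(R)$ and $\mathbf K'=K_{T'}(R)$ have the same law.

It suffices to find $V'$ of dimension at most $n'$ with $\Pr(\mathbf K\cap V'\ne\{0\})>1/20$. For such a subspace $\Pr(\rho_{V'}(T)\le r_0+\ell)>1/20$, and (3) gives $\mathbb E\rho_{V'}\le r_0+\ell+20\sigma$. Suppose instead that
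$$\Pr(\mathbf K\cap W\ne\{0\})\le\tfrac1{20}\qquad\text{whenever }\dim W\le n'.\tag{5}$$

Since $n'\ge n/2$, Lemma A.2 applies. Replace all cones, including those in $\mathcal B$, by their images under the resulting matrix $L$. This preserves (4) and (5), and now
$$\Pr(\mathbf K'\in\mathcal B)\le\tfrac1{20},\qquad \mathbb E\big[\mathbf 1\{\mathbf K'\notin\mathcal B\}\Sigma_{\mathbf K'}\big]\preceq\tfrac5nI.\tag{6}$$
We reach a contradiction by covering the probability space with five events whose probabilities sum to less than one.

*Event $\mathcal E_1$: one of $\mathbf K,\mathbf K'$ is $\{0\}$.* We have
$$\Pr(\mathbf K=\{0\})=\Pr(R<\rho_V(T))\le\mathbb E(\rho_V-r_0)_+/\ell\le\sigma/\ell .$$
Hence $\Pr(\mathcal E_1)\le0.01$.

*Event $\mathcal E_2$: $D(\mathbf K)>\epsilon n$.* Since $n>n_0$, on this event
$$D(\mathbf K)+n'\ge n+\epsilon n/2-1\ge n+5\sqrt n.$$
Average (5) over a uniformly random $n'$-dimensional subspace. Theorem A.1 gives $\frac12\Pr(\mathcal E_2)\le\frac1{20}$, so $\Pr(\mathcal E_2)\le0.1$.

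*Event $\mathcal E_3$: $\mathbf K'\in\mathcal B$.* By (6), $\Pr(\mathcal E_3)\le0.05$.

*Event $\mathcal E_4$: $\|h_{\mathbf K}-h_{\mathbf K'}\|_1>10^{-4}$.* Fix $g$. For $0<s\le|g|$ let
$$\tau_s(x)=\min\{r\ge0:\ h_{K_x(r)}(g)\ge s\}.$$
By (4), $\tau_s$ is either identically infinite or 1-Lipschitz. The functions $r\mapsto h_{K_x(r)}(g)$ are nondecreasing with values in $[0,|g|]$. Computing the area between two of their graphs in two ways gives
$$\int_0^\infty\big|h_{K_x(r)}(g)-h_{K_y(r)}(g)\big|\,dr=\int_0^{|g|}|\tau_s(x)-\tau_s(y)|\,ds,$$
where levels with $\tau_s\equiv\infty$ contribute zero. Substitute $(T,T')$ for $(x,y)$, take expectations and use (3):
$$\mathbb E\|h_{\mathbf K}-h_{\mathbf K'}\|_1\le\frac{2\sigma\,\mathbb E|g|}{\ell}\le2\cdot10^{-5}.$$
By Markov's inequality, $\Pr(\mathcal E_4)\le0.2$.

*Event $\mathcal E_5$: none of the above occurs.* Fix $x\in M$. For $j\ge0$, let class $j$ consist of the cones $K_x(r)$ with
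$$\epsilon n(16/17)^{j+1}<D(K_x(r))\le\epsilon n(16/17)^j .$$
Choose a representative $K^j$ of each nonempty class.

If $\mathcal E_5$ occurs and $T=x$, then $\mathbf K$ lies in some class $j$. The cones $\mathbf K$ and $K^j$ are nested, so Lemma A.1(a) gives $\|J_{\mathbf K}-J_{K^j}\|_2\le1/4$. Lemma A.1(b) gives $\|J_{\mathbf K'}-J_{\mathbf K}\|_2\le1/4$. Hence the event
$$\mathcal F_j=\big\{\mathbf K'\ne\{0\},\ \ \mathbf K'\notin\mathcal B,\ \ \|J_{\mathbf K'}-J_{K^j}\|_2\le\tfrac12\big\}$$
occurs. For fixed $x$, this event depends only on $(T',R)$ and so is independent of $T$. By (6) and Lemma A.1(c) with $\kappa=5/n$,
$$\Pr(\mathcal E_5\mid T=x)\le\sum_j\Pr(\mathcal F_j)\le1500\,\epsilon\sum_{j\ge0}(16/17)^j=0.255 .$$
This holds for every $x$, so $\Pr(\mathcal E_5)\le0.255$.

The five probabilities sum to at most $0.615$. This contradiction shows that (5) is false. ∎

To prove Theorem 3.4, start from $V=\mathbb R^{m+1}$, for which $\rho_V=0$, and apply Lemma A.3 repeatedly. The function $\rho_V$ stays finite, so $V$ is never $\{0\}$, and the process ends at a line $V^*$. The dimensions decrease geometrically, so
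$$\mathbb E\rho_{V^*}\le(10^5+20)\,\sigma\sqrt{m+1}\,\sum_{i\ge0}(1-1/n_0)^{i/2}\le C_0\sqrt m\,\sigma .$$
The line $V^*$ meets one of the cones nontrivially, so it is spanned by a vector $(1,c)$. This vector lies in $K_x(r)$ exactly when $c\in\operatorname{conv}v(M\cap B(x,r))$. Thus $r_c=\rho_{V^*}$. ∎

### A.3 Proofs of Theorems 3.3 and 3.1

Put $\beta_m(\lambda)=C_0\sqrt m\,\sigma_1(\lambda)+\sigma_p(\lambda)$. For a kernel $Q$ write
$$\operatorname{cost}(\lambda,Q)=\Big(\iint d(y,z)^p\,Q(y,dz)\,\lambda(dy)\Big)^{1/p}.$$
We twice use the following consequence of the separation theorem: a compact convex subset of a Euclidean space that meets $v^\perp$ for every vector $v$ contains the origin.

**Lemma A.4.** *Let $\lambda$ have finite support $M$, and let $w:M\to\mathbb R^m$. There is a pair $(T,T')$, each with law $\lambda$, such that $\mathbb E[w(T')\mid T]=\mathbb E_\lambda w$ and $\|d(T,T')\|_p\le2\beta_m(\lambda)$.*

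*Proof.* We may assume $\mathbb E_\lambda w=0$. The kernels $Q$ on $M$ with $\operatorname{cost}(\lambda,Q)\le\beta_m(\lambda)$ form a compact convex set. Consider its image under the linear map
$$\Lambda(Q)=\Big(\sum_x\lambda(x)Q(x,z)w(x)\Big)_{z\in M}\in(\mathbb R^m)^M .$$

Given $v\in(\mathbb R^m)^M$, take $c$ from Theorem 3.4. Choose $Q(x,\cdot)$ supported on $M\cap B(x,r_c(x))$ with $\sum_zQ(x,z)v(z)=c$. Since $r_c$ is 1-Lipschitz,
$$\operatorname{cost}(\lambda,Q)\le\|r_c\|_{L^p(\lambda)}\le\mathbb E_\lambda r_c+\sigma_p(\lambda)\le\beta_m(\lambda).$$
Moreover $\langle v,\Lambda(Q)\rangle=\langle c,\mathbb E_\lambda w\rangle=0$. By separation, the image contains the origin.

We thus have a pair $(T,Z)$ with $T\sim\lambda$, $\mathbb E[w(T)\mid Z]=0$ and $\|d(T,Z)\|_p\le\beta_m(\lambda)$. Let $T'$ be a conditionally independent copy of $T$ given $Z$. Then $\mathbb E[w(T')\mid T,Z]=0$, and the triangle inequality through $Z$ gives the distance bound. ∎

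**Lemma A.5.** *Let $\nu$ have finite support $F$, and let $v:F\to\mathbb R^m$. There is a kernel $Q_v$ from $\mathcal Y$ to $F$ such that $\sum_zQ_v(y,z)v(z)=\mathbb E_\nu v$ for every $y$, and*
$$\operatorname{cost}(\lambda',Q_v)\le W_p(\lambda',\nu)+2\beta_m(\lambda')\qquad\text{for every }\lambda'\in\mathcal P_p .$$

*Proof.* The distributions $\pi$ on $F$ with $\mathbb E_\pi v=\mathbb E_\nu v$ form a nonempty polytope. Order its vertices, and let $Q_v(y,\cdot)$ be the first vertex minimizing $\big(\sum_z\pi(z)d(y,z)^p\big)^{1/p}$. This choice is measurable. Let $\phi(y)$ be the minimum, which is also the minimum over the whole polytope. Then $\phi$ is 1-Lipschitz and $\operatorname{cost}(\lambda',Q_v)=\|\phi\|_{L^p(\lambda')}$.

Both sides of the desired inequality are therefore $W_p$-continuous in $\lambda'$. We may assume that $\lambda'$ has finite support.

Let $\Gamma$ be the kernel of an optimal coupling from $\lambda'$ to $\nu$. Apply Lemma A.4 to $\lambda'$ and $w(y)=\sum_z\Gamma(y,z)v(z)$. Given the resulting pair $(T,T')$, draw $Z$ from $\Gamma(T',\cdot)$. Then $\mathbb E[v(Z)\mid T]=\mathbb E_{\lambda'}w=\mathbb E_\nu v$, so the conditional law of $Z$ given $T$ lies in the polytope. Consequently
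$$\|\phi(T)\|_p\le\|d(T,Z)\|_p\le\|d(T,T')\|_p+\|d(T',Z)\|_p\le2\beta_m(\lambda')+W_p(\lambda',\nu).\qquad∎$$

*Proof of Theorem 3.3.* Let $\lambda=f_\sharp\mu$, and define $s:\mathcal Y\to\mathbb R^{m+1}$ by $s(f(X))=(1,\mathbb E[S\mid f(X)])$. It suffices to find a kernel $Q$ on $\mathcal Y$ satisfying
$$\int s(y)\,Q(y,B)\,\lambda(dy)=\nu(B)\,\mathbb E_\lambda s\qquad\text{for all Borel }B,\tag{7}$$
$$\operatorname{cost}(\lambda',Q)\le W_p(\lambda',\nu)+2\beta_{m+1}(\lambda')\qquad\text{for all }\lambda'\in\mathcal P_p\text{ with }\lambda'\ll\lambda.\tag{8}$$
We then draw $\widehat Y$ from $Q(f(X),\cdot)$. The first coordinate of (7) says that $\widehat Y\sim\nu$, and the others say that $\mathbb E[S\mid\widehat Y]=\mathbb E[S]$. Inequality (2) follows from (8), because $\mu'\ll\mu$ implies $f_\sharp\mu'\ll\lambda$.

First suppose that $\nu$ has finite support $F$. View kernels into $F$ as elements of $L^\infty(\lambda)^F$. After taking $p$-th powers, each condition in (8) is a linear inequality with coefficients $d(\cdot,z)^p\,d\lambda'/d\lambda\in L^1(\lambda)$. Hence the kernels satisfying (8) form a convex weak-\* compact set. The affine map
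$$\Lambda(Q)=\Big(\int s(y)\big(Q(y,z)-\nu(z)\big)\lambda(dy)\Big)_{z\in F}\in(\mathbb R^{m+1})^F$$
is weak-\* continuous. For every $v:F\to\mathbb R^{m+1}$, the kernel $Q_v$ of Lemma A.5 satisfies (8) and $\langle v,\Lambda(Q_v)\rangle=0$. By separation, some kernel satisfying (8) has $\Lambda(Q)=0$, which is (7).

For general $\nu$, take finitely supported $\nu_i\to\nu$ in $W_p$, with corresponding kernels $Q_i$. The measures $\pi_i=\lambda(dy)Q_i(y,dz)$ have marginals $\lambda$ and $\nu_i$, so they are tight. Pass to a subsequence converging weakly to $\pi=\lambda(dy)Q(y,dz)$. For $\psi\in L^1(\lambda)$ and bounded continuous $\varphi$,
$$\int\psi(y)\varphi(y,z)\,d\pi_i\longrightarrow\int\psi(y)\varphi(y,z)\,d\pi .$$
This follows by approximating $\psi$ in $L^1(\lambda)$ by bounded continuous functions, since all first marginals equal $\lambda$.

Taking $\psi$ to be a coordinate of $s$ and $\varphi$ a function of $z$ gives (7). Taking $\psi=d\lambda'/d\lambda$ and $\varphi=\min(d^p,j)$, and then letting $j\to\infty$, gives (8). ∎

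*Proof of Theorem 3.1.* Apply Theorem 3.3 with $S=(\mathbf 1\{A=a\})_{a<k}$. The condition $\mathbb E[S\mid\widehat Y]=\mathbb E[S]$ is statistical parity. The upper bound is (2) with $\mu'=\mu_a$, together with $\sigma_1\le\sigma_p$. The lower bound is (1).

For the last assertion we use the theorem of Dvoretzky, Wald and Wolfowitz (1951). It states that, given finitely many finite atomless measures $\kappa_i$ and a kernel $q$ into a finite set $F$, there is a measurable map $h$ into $F$ with $\kappa_i(h=z)=\int q(x,z)\,\kappa_i(dx)$ for all $i$ and $z$.

Apply it to the kernel of $\widehat Y$ and to the measures $\mu_a(dx)$ and $d(f(x),z)^p\mu_a(dx)$ on $\mathcal X$, for $a\le k$ and $z\in\operatorname{supp}\nu$. The predictor $h(X)$ has the same output distribution and the same error as $\widehat Y$ on every group. ∎

### A.4 Proof of Theorem 3.2

*Part 1.* Since $\varepsilon_{p,\mu_a}\ge\varepsilon_{1,\mu_a}$, it suffices to treat $p=1$, and we may assume the error is finite. Fix $a$ and take all expectations under $\mu_a$. The vector $G=X-te_a$ is standard Gaussian. For $b\ne a$, the likelihood ratio of the inputs of group $b$ to those of group $a$ is
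$$L_b=\exp\big(t(G_b-G_a)-t^2\big).$$
Blindness and parity give $\mathbb E[L_b\mid\widehat Y]=1$. A Gaussian computation gives
$$\mathbb E\Big(\frac{L_b-1}t-(G_b-G_a)\Big)^2=\frac{e^{2t^2}-1}{t^2}-2\le4t^2 .$$
By Jensen's inequality, $\overline G=\mathbb E[G\mid\widehat Y]$ satisfies $\mathbb E(\overline G_b-\overline G_a)^2\le4t^2$.

Let $P$ be the orthogonal projection onto the span of the vectors $e_b-e_a$, $b\le k$. It has rank $k-1$, and $|Py|^2\le\sum_{b\le k}(y_b-y_a)^2$. Therefore $\mathbb E|P\overline G|\le2t\sqrt{k-1}$.

Put $Z=\widehat Y-te_a$. Jensen's inequality gives $\mathbb E|Z-\overline G|\le\mathbb E|Z-G|=\varepsilon_{1,\mu_a}(\widehat Y)$. Hence
$$\sqrt{2/\pi}\,\sqrt{k-1}\le\mathbb E|PG|\le2\varepsilon_{1,\mu_a}(\widehat Y)+2t\sqrt{k-1}.$$
Since $t\le1/8$, this gives $\varepsilon_{1,\mu_a}(\widehat Y)\ge\frac14\sqrt{k-1}$.

*Part 2.* By truncating and recentering, choose a bounded 1-Lipschitz function $u$ with $\mathbb E_\lambda u=0$ and $\|u\|_{L^p(\lambda)}\ge\frac23\sigma_p(\lambda)$. Give the two groups equal weights and the distributions $(1\pm\tau u)\lambda$. For small $\tau>0$ both are probability measures within $t$ of $\lambda$ in $W_p$. An aware predictor with output distribution $\lambda$ then has error at most $t$ on each group.

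A blind fair predictor satisfies $\mathbb E[u(Y)\mid\widehat Y]=0$. Thus
$$\|u(\widehat Y)\|_p=\big\|\mathbb E[u(\widehat Y)-u(Y)\mid\widehat Y]\big\|_p\le\varepsilon_{p,\mu}(\widehat Y).$$
The triangle inequality now gives $\frac23\sigma_p(\lambda)\le\|u(Y)\|_p\le2\varepsilon_{p,\mu}(\widehat Y)$. ∎

### A.5 Proofs of Corollaries 3.1–3.3

*Proof of Corollary 3.1.* For a blind predictor with finite risk, the excess risk equals $\mathbb E|\eta(X)-\widehat Y|^2$. Inequality (1), with $\eta(X)$ as the target, gives $\mathsf P\ge\mathsf B$. For the upper bound, apply Theorem 3.1 to the target $\eta(X)$, use Minkowski's inequality with weights $\alpha_a$, and take the infimum over $\nu$. ∎

*Proof of Corollary 3.2.* The triangle inequality for $W_p$ gives $W_p(\lambda_1,\lambda_2)\le\varepsilon_{p,\mu_1}+\epsilon+\varepsilon_{p,\mu_2}$ for every admissible predictor. This proves the lower bound.

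For the upper bound, take $\widehat Y$ from Theorem 3.1 with $\nu=\lambda_1$. The sum $e$ of its two errors satisfies
$$e\le W_p(\lambda_1,\lambda_2)+C\big(\sigma_p(\lambda_1)+\sigma_p(\lambda_2)\big).$$
For $t\in[0,1]$, the blind predictor $(1-t)f(X)+t\widehat Y$ has errors summing to $te$. Its output distribution in group $a$ is within $(1-t)\varepsilon_{p,\mu_a}(\widehat Y)$ of $\nu$, so the two output distributions are within $(1-t)e$ of each other. Take $t=0$ if $e\le\epsilon$, and $t=1-\epsilon/e$ otherwise. ∎

*Proof of Corollary 3.3.* Put $V_a=(Y-\mathbb E_{\mu_a}Y)\mathbf 1\{A=a\}/\alpha_a$. Apply Theorem 3.3 with $f$ the identity, $p=2$, $\nu=\lambda$ and
$$S=\big(\mathbf 1\{A=a\},\ V_a-V_k\big)_{a<k}\in\mathbb R^{2(k-1)}.$$
Call the output $Z$. The indicator coordinates give the first property, and (2) with $\mu'=\mu$ gives the second.

The remaining coordinates give $\mathbb E[V_a-V_k\mid Z]=0$. Hence $\operatorname{Cov}_{\mu_a}(Y,h(Z))=\mathbb E[V_a\,h(Z)]$ does not depend on $a$. Since $Z$ has law $\lambda$ in every group,
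$$\varepsilon_{2,\mu_a}^2(h(Z))=\operatorname{Var}_{\mu_a}(Y)+(\mathbb E_{\mu_a}Y-\mathbb E_\lambda h)^2+\operatorname{Var}_\lambda(h)-2\operatorname{Cov}_{\mu_a}(Y,h(Z)).$$
This proves the third property. ∎
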